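\documentclass[10pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}

\newcommand\keyword[1]{\textit{\textbf{Keywords---}}\textbf{#1}}
\newcommand\stm[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand\pf{\smallskip\noindent proof.\ }
\newcommand\done{\hfill$\Box$\medskip}
\newcommand\up[1]{\textsuperscript{\cite{#1}}}
\newcommand\R{\mathbb{R}}

\title{Observability of VINS and LINS under Small Vibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many features are needed for the observability of a vision-aided or lidar-aided inertial navigation system (VINS, LINS) to survive a vibration of small amplitude. The data are noise-free, and both IMU biases are unknown constants. With one camera feature, every motion is a uniform limit of motions whose data are explained exactly by a wrong state with a wrong gyroscope bias. It is also a uniform limit of motions with a fifth unobservable direction. If attitude and position are measured in the H\"older norms $C^\alpha$ and $C^\beta$, $0\le\alpha,\beta<1$, and the gyroscope bias error is bounded, each statement holds if and only if $\alpha+\beta\le1$. With two camera features, or one lidar feature, the state is determined up to translation and yaw on a dense set of motions that is open in the uniform topology, with no bound on the biases.
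\end{abstract}

\keyword{Vision-aided inertial navigation, lidar-aided inertial navigation, observability, vibration, h-principle}

\section{INTRODUCTION}

An inertial navigation system that observes unknown point features cannot recover its global position or its yaw. Martinelli\up{Ma} and Hesch et al.\up{He} showed by rank computations that VINS has no other unobservable directions when the inputs can be chosen freely. Li\up{Li} examined the constant-rank hypothesis behind this method. That paper verifies it for VINS with two features on different lines of sight, and for LINS with one feature.

Along a given motion there may be further ambiguities. Special motions that cause them were studied by Martinelli,\up{Ma} Wu and Roumeliotis,\up{Wu} and Yang and Huang.\up{YH} Hernandez et al.\up{HTS} studied the ambiguities caused by drifting biases. For constant biases one expects the bad motions to be rare, since a generic smooth input of an analytic system separates all states that can be separated, by a theorem of Sussmann.\up{Su}

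We ask what Li's numbers, two for a camera and one for a lidar, mean along a given motion. The second camera feature turns out not to be needed for constant rank (Corollary 4.1). However, these are exactly the numbers needed for observability to survive small vibrations. Call a motion \emph{ambiguous} if a state that is wrong by more than translation and yaw explains its data exactly. Call it \emph{singular} if the system linearized along it has a fifth unobservable direction. Measure attitude in $C^\alpha$ and position in $C^\beta$, where $0\le\alpha,\beta<1$. For noise-free data on a fixed time interval we prove the following.

\begin{enumerate}
\item For VINS with one feature and $\alpha+\beta\le1$, ambiguous motions are dense, and so are singular motions. The error in the gyroscope bias can be any prescribed nonzero vector (Theorem 3.2). Among wrong trajectories with a wrong gyroscope bias and a range that is never correct, a single inequality characterizes those that vibration can make exact (Theorem 3.1).
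\item For VINS with one feature and $\alpha+\beta>1$, singular motions are nowhere dense. So are the ambiguous motions whose gyroscope bias error is below any fixed bound (Theorem 4.1).
\item For VINS with at least two features and for LINS with at least one, ambiguous and singular motions are nowhere dense even in the uniform topology. No bound on the biases is needed (Theorems 4.2 and 5.1).
\end{enumerate}

Thus, with one camera feature, no excitation condition that tolerates a small uniform error in the pose can guarantee observability. The vibrations used are small in amplitude, not in velocity. The positive results concern exact uniqueness, and no bound on sensitivity to noise is claimed.

The first result is an h-principle in the sense of Gromov,\up{Gr} and one step of its proof uses the spirals of Nash.\up{Na} The main step uses the rectification of two simultaneous oscillations. This effect is known as sculling in inertial navigation,\up{Sa} and it underlies the theory of highly oscillatory controls.\up{SL} The threshold is that of Young's integral,\up{Yo} and lacunary series are the classical examples at its endpoint. Counting jets is a standard route to generic observability.\up{GK} To our knowledge the three results above are new.

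\section{SYSTEM MODEL}

The state consists of the attitude $R\in SO(3)$ (the matrix $C^T$ of \cite{Li}), the position $p$, the velocity $\dot p$, the constant biases $b_g,b_a$, and the fixed features $X_1,\dots,X_N$. With IMU readings $\omega_m,a_m$ and gravity $g\neq0$,
\begin{equation}
\dot R=R[\omega_m-b_g]_\times,\qquad \ddot p=g+R(a_m-b_a).
\end{equation}
Put $y_i=p-X_i$. LINS observes $-R^Ty_i$ and VINS observes $-R^Ty_i/|y_i|$. For a feature in front of the camera, the latter is equivalent to the pinhole image. Translations and rotations about $g$ form the four-dimensional \emph{gauge group}, which preserves all readings.

Fix distinct true features, the true biases and $T>0$. A \emph{motion} is a smooth curve $(R,p)$ on $[0,T]$ along which no $y_i$ vanishes. It determines the inputs and outputs.
\begin{itemize}
\item The motion is \emph{ambiguous} if an initial state outside the gauge orbit of the true one gives the same outputs on $[0,T]$ under the same inputs.
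\item It is \emph{$B$-ambiguous} if that state can be chosen with $|b_g-b_g'|\le B$. Primes refer to the second state.
\item It is \emph{singular} if a variation of the initial state that is not a gauge direction leaves the outputs unchanged to first order.
\end{itemize}
We write $\|\cdot\|_\alpha$ for the H\"older norm, and $\|\cdot\|_0$ for the supremum norm. The $(\alpha,\beta)$ \emph{topology} on motions is given by $\|R-\tilde R\|_\alpha+\|p-\tilde p\|_\beta$. Throughout, $0\le\alpha,\beta<1$. The $(0,0)$ topology is the uniform one.

Both kinds of failure are described by one linear system. For a unit vector $\nu$ and a number $\sigma\ge0$, denote
\[
W=R\nu,\qquad D=\frac{d}{dt}+\sigma[W]_\times,\qquad M(y)=2W\times\dot y+\dot W\times y+\sigma W\times(W\times y).
\]
Then $D^2y=\ddot y+\sigma M(y)$. The \emph{error system} has as unknowns the constants $\kappa\in\R$, $c\in\R^3$ and the functions $e,q_1,\dots,q_N$:
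\begin{align}
D^2q_i+\kappa M(y_i)&=e+Rc,\label{E1}\\
De&=-\kappa W\times g,\label{E2}\\
D(q_i-q_l)&=-\kappa W\times(y_i-y_l),\label{E3}\\
q_i=0\ \ \text{(LINS)},\qquad &q_i\times y_i=0\ \ \text{(VINS)}.\label{E4}
\end{align}

\stm{Lemma 2.1}
(i) A motion is ambiguous if and only if, for some $(\nu,\sigma)$, the error system has a nonzero solution such that $\kappa=\sigma$, $|g+e|=|g|$, and each $y_i+q_i$ is a positive multiple of $y_i$. Here $\sigma\nu=b_g-b_g'$ and $c=b_a-b_a'$.

(ii) A motion is singular if and only if, for $\sigma=0$ and some $\nu$, the error system has a nonzero solution with $e\perp g$.

\pf (i) Given a second state, define $\sigma\nu$ and $c$ as stated, and put
\[
Q=R'R^T,\qquad e=Q^Tg-g,\qquad q_i=Q^T(p'-X_i')-y_i .
\]
The gyroscope readings agree exactly when $\dot Q=\sigma Q[W]_\times$, and then $\frac{d}{dt}(Qf)=QDf$ for every $f$. With $\kappa=\sigma$, equations \eqref{E2} and \eqref{E3} say that $Q(g+e)=g$ and $X_l'-X_i'$ are constant. The accelerometer readings agree exactly when $Q^T(\ddot p'-g)=\ddot p-g+Rc$. This is \eqref{E1}, because $Q^T\ddot p'=D^2(y_i+q_i)$. The outputs agree exactly when \eqref{E4} and the positivity condition hold. The solution is zero exactly when the two states are gauge equivalent.

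Conversely, choose $Q(0)$ with $Q(0)^Tg=g+e(0)$ and solve for $Q$. Then put $R'=QR$, $p'=Q(y_1+q_1)$ and $X_i'=p'-Q(y_i+q_i)$.

(ii) Write $\delta R=[\theta]_\times R$, $\delta b_g=-\kappa\nu$, $\delta b_a=-c$. The variational equations are $\dot\theta=\kappa W$ and $\delta\ddot p=\theta\times(\ddot p-g)+Rc$. Put $e=-\theta\times g$ and $q_i=\delta p-\delta X_i-\theta\times y_i$, so that $\delta(R^Ty_i)=R^Tq_i$. This gives the error system with $\sigma=0$. The substitution reaches every solution with $e\perp g$, and its kernel consists of the gauge directions.
\done

\section{AMBIGUITY OF VINS WITH ONE FEATURE}

In this section $N=1$, $X_1=0$ and $p=rn$ with $r>0$, $|n|=1$. Fix $\tau\in\{0,1\}$ and vectors $b\ne0$, $c$, $d$. For $\tau=1$ we require $|g+d|=|g|$ and look for ambiguous motions. For $\tau=0$ we require $d\perp g$ and look for singular motions. Take $\kappa=|b|$, $\nu=b/|b|$, $\sigma=\tau|b|$, and denote $w=Rb$. Equation \eqref{E2} becomes
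\begin{equation}\label{e}
\dot e=-w\times(g+\tau e),\qquad e(0)=d .
\end{equation}

A \emph{candidate} is a motion together with a smooth, nowhere zero function $\rho$ such that $s=r+\tau\rho>0$. Put $q=\rho n$. The \emph{residual} of the candidate is the difference of the two sides of \eqref{E1}:
\begin{equation}\label{res}
E=\ddot q+2w\times\frac{d}{dt}(sn)+s\,\dot w\times n+\tau s\,w\times(w\times n)-e-Rc .
\end{equation}
The candidate is \emph{exact} if $E=0$. By Lemma 2.1, its motion is then $|b|$-ambiguous if $\tau=1$ and singular if $\tau=0$.

For $\tau=1$ a candidate is a second trajectory with the same camera and gyroscope readings as the true one. Its range to the feature is $s$ instead of $r$, and $R^TE$ is the mismatch between the accelerometer readings. The component of $E$ along the line of sight is
\begin{align}
n\cdot E&=\ddot\rho-\rho|\dot n|^2-2s(w\times n)\cdot\dot n-\tau s|w\times n|^2-n\cdot(e+Rc)\label{rad1}\\
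&=\ddot\rho-\rho\,|\dot n+\tau w\times n|^2-2r(w\times n)\cdot\dot n-\tau r|w\times n|^2-n\cdot(e+Rc).\label{rad2}
\end{align}

We first produce candidates from an equation that contains no derivatives of $R$ or $s$. Fix a sign $\epsilon=\pm1$. Given smooth functions $R$, $s>0$ and $I:[0,T]\to\R^3$, consider \eqref{e} together with
\begin{equation}\label{sys}
\dot q=u-(I+sw)\times n,\qquad \dot u=(I-sw)\times\dot n-\tau s\,w\times(w\times n)+e+Rc .
\end{equation}
Here $n=\epsilon q/|q|$, and $\dot n$ is expressed through the first equation. For $q\neq0$ the right sides are smooth functions of $(q,u,e)$ and of the values of $(R,s,I)$.

\stm{Lemma 3.1} A solution of \eqref{e}, \eqref{sys} with $q\ne0$ and $s>\tau\epsilon|q|$ defines a candidate by $\rho=\epsilon|q|$, $p=(s-\tau\rho)n$. Its residual is
\begin{equation}\label{resI}
E=(\dot s\,w-\dot I)\times n .
\end{equation}
Conversely, every candidate whose residual has the form \eqref{resI} arises in this way. If $(R,s,I)$ is changed by a uniformly small amount and the initial values are kept, the solution still defines a candidate, and $\rho$ and $n$ change by a small amount in $C^1$.

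\pf Define $u$ by the first equation of \eqref{sys}, differentiate, and compare with \eqref{res}. The left side of the second equation minus its right side equals $E-(\dot sw-\dot I)\times n$. This proves the first two claims. The last one follows from Gronwall's inequality and the first equation of \eqref{sys}.
\done

To make $E$ vanish we need $I=\int\dot s\,Rb\,dt$. The next lemma shows that a small vibration of $R$ and $s$ can shift this integral in any direction orthogonal to $w$.

\stm{Lemma 3.2} Let $\alpha+\beta\le1$. Let $R$, $s$ and $A$ be smooth, with $A\cdot w=0$. There are smooth $R_K\to R$ in $C^\alpha$ and $s_K\to s$ in $C^\beta$ such that, uniformly in $t$,
\[
\int_0^t\dot s_K\,R_Kb\ \longrightarrow\ \int_0^t(\dot s\,w+A).
\]

\pf Increasing the exponents, we may assume that $\alpha+\beta=1$ and $0<\alpha<1$. Denote
\[
\varphi=K^{-1/2}\sum_{j=1}^K2^{-j\alpha}\cos2^jt,\qquad \psi=2K^{-1/2}\sum_{j=1}^K2^{-j\beta}\sin2^jt .
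\]
Partial sums of Weierstrass series are bounded in the corresponding H\"older norm. Hence $\|\varphi\|_\alpha$ and $\|\psi\|_\beta$ are $O(K^{-1/2})$. Put $\xi=w\times A/|b|^2$, so that $\xi\times w=A$, and define
\[
R_K=\exp(\varphi[\xi]_\times)R,\qquad s_K=s+\psi .
\]
Then $R_Kb=w+\varphi A+H$, where $H$ is $\varphi^2$ times a smooth function of $(t,\varphi)$. So $\|H\|_\alpha=O(K^{-1})$. The difference of the two integrals in the statement is
\[
\int_0^t\dot s\,(R_Kb-w)+\int_0^t\dot\psi\,w+\int_0^t\dot\psi\,H+\int_0^t(\varphi\dot\psi-1)A .
\]
The first term is $O(K^{-1/2})$, and so is the second after integration by parts.

For $\lambda\ge1$, shifting the variable by $\pi/\lambda$ gives $|\int_0^tH(t')\cos\lambda t'\,dt'|\le C\lambda^{-\alpha}\|H\|_\alpha$. Since $\dot\psi=2K^{-1/2}\sum_j2^{j\alpha}\cos2^jt$, the third term is $O(K^{1/2}\|H\|_\alpha)=O(K^{-1/2})$.

Finally,
\[
\varphi\dot\psi-1=\frac1K\sum_j\cos2^{j+1}t+\frac2K\sum_{i\ne j}2^{(j-i)\alpha}\cos2^it\,\cos2^jt .
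\]
We integrate by parts against the smooth function $A$. The $j$-th term of the first sum contributes $O(2^{-j})$. The term $(i,j)$ of the second contributes $O(2^{-(1-\alpha)\max(i,j)})$. Both bounds are summable, so the fourth term is $O(K^{-1})$.
\done

\stm{Theorem 3.1} Let $\alpha+\beta\le1$, and fix $\tau,b,c,d$ as above. For a candidate $(R,p,\rho)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho\,(n\cdot E)\ge0$ on $[0,T]$.
\item[(ii)] There are exact candidates with $R_j\to R$ in $C^\alpha$ and $(p_j,\rho_j)\to(p,\rho)$ in $C^\beta$.
\item[(iii)] There are exact candidates with $(R_j,p_j,\rho_j)\to(R,p,\rho)$ uniformly.
\end{enumerate}

\pf Clearly (ii) implies (iii). Assume (i). We make three successive approximations in the norms of (ii).

\emph{Step 1: we may assume that $n\cdot E=0$ and that $w\cdot n$ has only simple zeros, none at $0$ or $T$.} Put $\chi=n\cdot E/\rho\ge0$ and $a=\sqrt{\chi+\delta}$, where $\delta>0$. Choose a smooth orthonormal frame $u_1,u_2$ of $n^\perp$, and denote
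\[
n_\lambda=\frac{n+\lambda^{-1}a\,(u_1\cos\lambda t+u_2\sin\lambda t)}{\sqrt{1+a^2/\lambda^2}} .
\]
As $\lambda\to\infty$, $n_\lambda\to n$ uniformly and
\[
\dot n_\lambda=\dot n+a(-u_1\sin\lambda t+u_2\cos\lambda t)+O(1/\lambda).
\]
The derivatives are bounded, so $n_\lambda\to n$ in $C^\beta$.

For the motion $(R,rn_\lambda)$, the condition that \eqref{rad2} vanish is a linear equation of second order. Let $\rho_\lambda$ be its solution with initial values $\rho(0),\dot\rho(0)$. The coefficients are bounded. They converge weakly to those of the original motion, except that $|\dot n+\tau w\times n|^2$ is increased by $a^2=\chi+\delta$. By the Gronwall and Arzel\`a--Ascoli theorems, $\rho_\lambda$ converges in $C^1$ to the solution of this limit equation. For $\delta=0$ that solution is $\rho$. Taking $\delta$ small and then $\lambda$ large, we obtain a nearby candidate with $n\cdot E=0$.

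Next replace $R$ by $RS$, where $S$ is a constant rotation near the identity, and solve the linear equation again. This changes $\rho$ by a small amount in $C^1$. At each zero of $(t,S)\mapsto(R(t)Sb)\cdot n(t)$, the derivative in $S$ is nonzero. By Sard's theorem, almost every $S$ gives the required property of $w\cdot n$.

\emph{Step 2: we may assume that $E=n\times A$, with $A$ smooth and $A\cdot w=0$.} Put $A_0=E\times n$, so that $E=n\times A_0$. By Lemma 3.1 the candidate solves \eqref{sys} with $I=\int_0^t(\dot sw+A_0)$.

Let $t_1<\dots<t_m$ be the zeros of $w\cdot n$. For small $\delta>0$ put
\[
\delta_0=0,\qquad \delta_l=\delta^{m+1-l},\qquad J_l=[t_l-\delta_l,\,t_l+\delta_l]\quad(1\le l\le m).
\]
Choose a smooth $\eta$ with values in $[0,1]$ that vanishes on each $J_l$ and equals $1$ outside the intervals $[t_l-2\delta_l,t_l+2\delta_l]$. Solve \eqref{sys} with $\tilde I=\int_0^t(\dot sw+\eta A_0)$ and the same initial values. As $\delta\to0$, the new $\tilde\rho,\tilde n$ converge to $\rho,n$ in $C^1$. In particular $w\cdot\tilde n$ has exactly $m$ zeros for small $\delta$. Moreover,
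\[
\int_0^{t_l+\delta_l}|\tilde I-I|=O(\delta_{l-1}+\delta_l^2)=o(\delta_l).
\]
By Gronwall's inequality, $|\tilde n-n|=o(\delta_l)$ on $J_l$. Since $t_l$ is a simple zero, $w\cdot\tilde n$ has opposite signs at the two ends of $J_l$. So all its zeros lie in the interiors of the $J_l$, where $\eta=0$. Therefore
\[
A=\eta A_0-\frac{\eta\,w\cdot A_0}{w\cdot\tilde n}\,\tilde n
\]
is smooth. It is orthogonal to $w$, and the new residual is $\tilde n\times\eta A_0=\tilde n\times A$.

\emph{Step 3.} The candidate now solves \eqref{sys} with $I=\int_0^t(\dot sw+A)$. Take $R_K,s_K$ from Lemma 3.2 and put $I_K=\int_0^t\dot s_KR_Kb$. Solve \eqref{e}, \eqref{sys} with $(R_K,s_K,I_K)$ and the same initial values. For large $K$, Lemma 3.1 gives a candidate, which is exact by \eqref{resI}. Also $\rho_K\to\rho$ and $n_K\to n$ in $C^1$. Hence $p_K=(s_K-\tau\rho_K)n_K\to p$ in $C^\beta$. This proves (ii).

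Now assume (iii). Put $\mu=|\rho|$ and $\mu_j=|\rho_j|$. By \eqref{rad1},
\[
\ddot\mu_j=\mu_j|\dot n_j|^2+P_j\cdot\dot n_j+h_j .
\]
Here $P_j,h_j$ contain no derivatives, and they converge uniformly to the corresponding smooth functions $P,h$ of the limit. Denote $z_j=\dot n_j-\dot n$, $V_j=2\mu_j\dot n+P_j$ and $V=2\mu\dot n+P$. Completing the square gives
\[
\ddot\mu_j\ \ge\ \mu_j|\dot n|^2+P_j\cdot\dot n+h_j+V\cdot z_j-\frac{|V_j-V|^2}{4\mu_j}.
\]
The last term tends to zero uniformly, and $V\cdot z_j\to0$ in the sense of distributions. Thus $\ddot\mu\ge\mu|\dot n|^2+P\cdot\dot n+h$, which is (i).
\done

\stm{Theorem 3.2} For VINS with one feature, let $\alpha+\beta\le1$ and $B>0$. Then the $B$-ambiguous motions are dense in the $(\alpha,\beta)$ topology, and so are the singular motions. The errors $b\ne0$ (with $|b|\le B$ in the first case), $c$ and $d$ can be prescribed, subject to the conditions on $d$ above.

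\pf Take any motion. The condition that \eqref{rad2} vanish has the form $\ddot\rho=f\rho+h$ with $f\ge0$. The homogeneous solution with initial values $(1,0)$ is at least $1$ on $[0,T]$. Adding a large multiple of it to a particular solution gives a solution $\rho>0$. This is a candidate with $n\cdot E=0$, and Theorem 3.1 applies.
\done

The wrong range can also be prescribed, at the price of a possibly large accelerometer bias.

\stm{Corollary 3.1} Let $\alpha+\beta\le1$, and suppose the feature stays in front of the camera. Let $s>0$ be smooth and nowhere equal to $r$, for example a constant multiple $s\neq r$ of $r$. For every $b\neq0$ and every $d$ with $|g+d|=|g|$, there is a $c$ with the following property. The motion is a limit, in the $(\alpha,\beta)$ topology, of ambiguous motions whose second states have the errors $b,c,d$ and whose wrong ranges converge to $s$.

\pf Let $o$ be the optical axis in the body frame. Then $n\cdot Ro$ never vanishes. Take $\tau=1$ and $\rho=s-r$. By \eqref{rad1}, condition (i) of Theorem 3.1 holds when $c$ is a large multiple of $o$ with the appropriate sign.
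\done

\section{OBSERVABILITY OF VINS}

We first describe the motions near which observability will be proved. Call $R$ \emph{exciting} if the body rate $\omega$, defined by $\dot R=R[\omega]_\times$, is not contained in an affine line. Exciting attitudes are dense in $C^\infty$. For such an $R$, no $W=R\nu$ is constant, because $\dot W=R(\omega\times\nu)$. Also, since $D(Rc)=R((\omega+\sigma\nu)\times c)$,
\begin{equation}\label{exc}
De=0\ \text{ and }\ e+Rc\equiv0\quad\Longrightarrow\quad c=0,\ e=0 .
\end{equation}

\stm{Lemma 4.1} Fix $l\ge0$ and write $Z=(t,z,p,\dots,p^{(l-1)})$ with $z\in\R^m$. Let $a(Z)\in\R^3$, $a_0(Z)\in\R$ and $f(Z,p^{(l)})\in\R^m$ be smooth for $Z$ in an open set. Consider the curves $p\in C^\infty([0,T],\R^3)$ for which some function $z$ satisfies
\[
\dot z=f(Z,p^{(l)}),\qquad a(Z)\cdot p^{(l)}=a_0(Z),\qquad a(Z)\ne0
\]
on some subinterval. These curves form a meagre set.

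\pf Fix a rational time $t_0$ inside the subinterval and a component of $a$ that is nonzero there. There are countably many such choices. Solve for the corresponding component of $p^{(l)}$ and differentiate repeatedly. The $J$-jet of $p$ at $t_0$ is then a fixed smooth function of $Z(t_0)$ and of the $J$-jets of the other two components of $p$. These are at most $m+3l+2(J+1)$ numbers, which is less than $3(J+1)$ for large $J$. So the jet lies in a countable union of compact null sets. The jet map is continuous and open, so the preimage of each of these sets is closed and nowhere dense.
\done

From now on denote
\[
y=y_1,\qquad L=W\times y,\qquad F=e+Rc-\kappa\sigma\,W\times L .
\]
If $N\ge2$, also denote $\Delta=y_1-y_2$, a nonzero constant, and $k=q_1-q_2$. Then \eqref{E3} gives
\begin{equation}\label{k}
Dk=-\kappa W\times\Delta .
\end{equation}

\stm{Lemma 4.2} Fix an exciting $R$. For $p$ outside a meagre set, no $y_i$ vanishes or has constant direction, and $y_1\times y_2$ never vanishes if $N\ge2$. Moreover, none of the following holds on any subinterval, for any constants $\nu,\sigma,\kappa,c$ and any solutions $e,k$ of \eqref{E2}, \eqref{k}.
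\begin{enumerate}
\item[(a)] $a\cdot y=0$, where $a$ is nowhere zero and is one of $W$, $W\times\Delta$, $k\times\Delta$, $e+Rc$.
\item[(b)] Equation \eqref{E1} for $i=1$, with $q_1=\lambda y$ and $\lambda$ a smooth, nowhere zero function.
\item[(c)] $y\cdot F+2\kappa L\cdot\dot y=0$, with $\kappa L$ nowhere zero.
\item[(d)] $y\cdot Rc+\lambda|L|^2=0$, with $L$ nowhere zero, $\lambda$ constant and $(\lambda,c)\neq0$.
\end{enumerate}

\pf The conditions in the first sentence are open and dense. For the others we apply Lemma 4.1, including the constants and the functions $e,k$ in $z$. Relation (a) has order $l=0$ and relation (c) has order $l=1$.

In (b) we also include $\lambda,\dot\lambda$ in $z$. The equation expresses $\ddot\lambda y+\lambda\ddot y$ through $Z$. Its inner product with $y$ gives the equation for $\ddot\lambda$. One of the three components of its cross product with $y$ is a relation of order $2$ with nonzero coefficient.

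Differentiating (d) gives a relation of order $1$ with coefficient $a=Rc+2\lambda(y-(W\cdot y)W)$. By (d), $a\cdot y=\lambda|L|^2$. So $a\ne0$ if $\lambda\neq0$, while $a=Rc\ne0$ if $\lambda=0$.
\done

Call a motion \emph{typical} if $R$ is exciting and $p$ has the properties in Lemma 4.2. By Baire's theorem, \emph{typical motions are dense in the $C^\infty$ topology}. Along a typical motion, $L\neq0$ on a dense open set of times, by (a) applied to a unit vector orthogonal to $\nu$.

\stm{Lemma 4.3} Along a typical motion with $N=1$, the VINS error system has only the zero solution, for every $(\nu,\sigma)$.

\pf Write $q_1=\lambda y$. By Lemma 4.2(b), $\lambda\equiv0$. The inner product of \eqref{E1} with $y$ then reads $y\cdot F+2\kappa L\cdot\dot y=0$. So $\kappa=0$ by (c). Now \eqref{E1}, \eqref{E2} and \eqref{exc} give $c=0$ and $e=0$.
\done

\stm{Theorem 4.1} For VINS with one feature, let $\alpha+\beta>1$ and $B>0$. Every typical motion has a neighborhood in the $(\alpha,\beta)$ topology that contains no $B$-ambiguous motion and no singular motion.

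\pf Otherwise there are motions $(R_j,p_j)$ converging to a typical $(R,p)$, each with a nonzero solution of the error system for some $\nu_j$ and some $\sigma_j\le B$. Pass to a subsequence with $(\nu_j,\sigma_j)\to(\nu,\sigma)$.

For any of these motions, write $q=q_1$ and $u=Dq+\kappa L$. Define $U$ by $\dot U=\sigma U[W]_\times$, $U(0)=\mathrm{Id}$. Since $DL=M(y)-W\times\dot y$, equation \eqref{E1} is equivalent to
\[
Uq=q(0)+\int_0^tU(u-\kappa L),\qquad Uu=u(0)+\int_0^tU(e+Rc)-\kappa\int_0^tU[W]_\times\,dy .
\]
Normalize the vector $(\kappa_j,c_j,e_j(0),q_j(0),u_j(0))$ to length one, and pass to a subsequence along which it converges. Then $e_j$ converges uniformly and $U_j$ converges in $C^1$. Hence $U_j[W_j]_\times$ converges in $C^\alpha$. Young's inequality\up{Yo} states that
\[
\sup_t\Big|\int_0^tf\,dy\Big|\le C\|f\|_\alpha\|y\|_\beta\qquad(\alpha+\beta>1).
\]
So $u_j$ and $q_j$ converge uniformly. The limit is a nonzero solution of the error system along $(R,p)$, which contradicts Lemma 4.3.
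\done

Theorems 3.2 and 4.1 show that $\alpha+\beta=1$ is the exact threshold. We do not determine the threshold for ambiguity when $B=\infty$.

The Lie derivative test does not see the difference between one feature and two. The value of the rank below is that of \cite{Ma,He,Li}. The corollary shows that no state has to be excluded.

\stm{Corollary 4.1} For VINS with any $N\ge1$, the differentials of all Lie derivatives of the output have rank $3N+11$ at every state with all $y_i\neq0$.

\pf The state space has dimension $3N+15$, and the four gauge directions lie in the kernel. A gauge direction is determined by its attitude and position components, so it suffices to treat one feature.

Take a typical motion on $[T/2,T]$ and extend it backwards to a motion that starts at the given state. This motion is not singular, by Lemma 4.3. Let $\xi$ lie in the kernel. For a polynomial input, the output variation caused by $\xi$ is analytic in $t$ and has zero Taylor series at $t=0$. So it vanishes as long as the trajectory avoids the feature. By uniform approximation of the input, it also vanishes along our motion. Hence $\xi$ is a gauge direction.
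\done

With two features, the camera gives a constraint that contains no derivative of the motion.

\stm{Theorem 4.2} For VINS with $N\ge2$, every typical motion has a neighborhood in the uniform topology that contains no ambiguous motion and no singular motion.

\pf It suffices to treat $N=2$. Indeed, suppose a solution from Lemma 2.1 vanishes for the first two features. Then $\kappa=\sigma=0$, and every other $q_i$ is constant by \eqref{E3}. It is parallel to $y_i$, whose direction is not constant for motions near a typical one. So $q_i=0$.

Suppose that ambiguous or singular motions $(R_j,p_j)$ converge uniformly to a typical $(R,p)$. Take the solutions from Lemma 2.1, and assume that $\nu_j\to\nu$ and $\sigma_j\to\sigma\in[0,\infty]$. For large $j$ the vectors $y_1,y_2$ are independent at all times. By \eqref{E4}, $k$ lies in their span, so each solution satisfies
\begin{equation}\label{cop}
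(k\times\Delta)\cdot y=0 .
\end{equation}

\emph{Case $\sigma<\infty$.} Along any motion, the pair $(\kappa,k)=(-\sigma,\Delta)$ solves \eqref{k} and \eqref{cop}. Put $\lambda_j=k_j(0)\cdot\Delta/|\Delta|^2$. We claim that
\begin{equation}\label{claim}
(\kappa_j,k_j)=\lambda_j(-\sigma_j,\Delta)\qquad\text{for large }j .
\end{equation}
If not, normalize the difference of the two sides and pass to a limit along a subsequence. This gives a nonzero solution $(\kappa,k)$ of \eqref{k}, \eqref{cop} along $(R,p)$, with $k(0)\perp\Delta$. By Lemma 4.2(a), $k=\lambda(t)\Delta$. Then \eqref{k} reads
\[
\dot\lambda\,\Delta+(\sigma\lambda+\kappa)\,W\times\Delta=0 .
\]
The two terms are orthogonal, so $\lambda\equiv\lambda(0)=0$. Since $W$ is not constant, $W\times\Delta\not\equiv0$ and so $\kappa=0$. This contradiction proves \eqref{claim}.

For the $j$-th solution, the vector $q_1-\lambda_jy_1=q_2-\lambda_jy_2$ is parallel to both $y_1$ and $y_2$, so it is zero. Equations \eqref{E1} and \eqref{E2} become
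\[
\lambda_j\ddot p_j=e_j+R_jc_j,\qquad D_je_j=\lambda_j\sigma_jW_j\times g .
\]
Normalize $(\lambda_j,c_j,e_j(0))$ to length one and pass to a limit in the sense of distributions. We obtain the same equations along $(R,p)$, with $(\lambda,c,e)\neq0$. They are \eqref{E1}, \eqref{E2} with $q_1=\lambda y$ and $\kappa=-\lambda\sigma$. So $\lambda=0$ by Lemma 4.2(b), and \eqref{exc} gives a contradiction.

\emph{Case $\sigma=\infty$.} For large $j$ the solutions are those of Lemma 2.1(i), so $\kappa_j=\sigma_j$. The vector $\Delta+k_j=(y_1+q_1)-(y_2+q_2)$ is nonzero, lies in the span of $y_1,y_2$, and is annihilated by $D_j$. Its length is constant. Let $G_j$ be the corresponding unit vector.

Fix $t_0\in(0,T)$ and take a subsequence with $G_j(t_0)\to G$. For every real $t$,
\[
G_j(t_0+t/\sigma_j)\longrightarrow\exp(-t[W(t_0)]_\times)\,G .
\]
This orbit is orthogonal to $y_1\times y_2=\Delta\times y$, evaluated at $t_0$. If the orbit is a point, then $G=\pm W(t_0)$, and $(W\times\Delta)\cdot y=0$ at $t_0$. If it is a circle, then $W(t_0)$ is parallel to $y_1\times y_2$, and $W\cdot y=0$ at $t_0$. Therefore
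\[
(W\cdot y)\,\big((W\times\Delta)\cdot y\big)\equiv0 .
\]
Take an interval on which $W\times\Delta\ne0$. One of the two factors vanishes on a subinterval of it, which contradicts Lemma 4.2(a).
\done

\section{OBSERVABILITY OF LINS}

For LINS with one feature, $q_1=0$ and equation \eqref{E1} becomes
\begin{equation}\label{lins}
\kappa\,(2W\times\dot y+\dot W\times y)=F .
\end{equation}
This contains the sculling term $W\times\dot y$, which is not continuous under uniform limits. However, the equation for the plane spanned by $W$ and $y$ is continuous under such limits.

\stm{Lemma 5.1} Let motions $(R_j,p_j)$ converge uniformly to a motion $(R,p)$. Suppose they satisfy \eqref{lins} with $\nu_j\to\nu$, $\kappa_j\to\kappa$ and right sides $F_j\to F$ uniformly. Then, wherever $L\neq0$, the limit satisfies
\begin{equation}\label{lim}
y\cdot F+2\kappa L\cdot\dot y=0 .
\end{equation}

\pf Along every motion, expanding the triple products gives
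\begin{equation}\label{id}
L\times\dot L=(L\cdot\dot y)\,W-(L\cdot\dot W)\,y .
\end{equation}
The inner products of \eqref{lins} with $y$ and $W$ are $y\cdot F=-2\kappa L\cdot\dot y$ and $W\cdot F=-\kappa L\cdot\dot W$. So every solution of \eqref{lins} satisfies
\begin{equation}\label{LL}
\kappa\,L\times\dot L=(W\cdot F)\,y-\tfrac12(y\cdot F)\,W .
\end{equation}
Where $L\ne0$, denote $\ell=L/|L|$. Both sides of \eqref{LL} are orthogonal to $\ell$, so \eqref{LL} is equivalent to
\[
\kappa\,\dot\ell=|L|^{-2}\Big((W\cdot F)\,y-\tfrac12(y\cdot F)\,W\Big)\times\ell .
\]
The right side contains no derivatives. In integrated form, this equation passes to the uniform limit on every compact interval where the limit $L$ does not vanish. Hence \eqref{LL} holds for the limit on such intervals. There $W$ and $y$ are independent, and comparing the coefficients of $W$ in \eqref{id} and \eqref{LL} gives \eqref{lim}.
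\done

\stm{Theorem 5.1} For LINS with $N\ge1$, every typical motion has a neighborhood in the uniform topology that contains no ambiguous motion and no singular motion.

\pf Since all $q_i$ are zero, it suffices to use the first feature. Suppose that ambiguous or singular motions converge uniformly to a typical motion. Take the solutions from Lemma 2.1, with $\nu_j\to\nu$ and $\sigma_j\to\sigma\in[0,\infty]$.

\emph{Case $\sigma<\infty$.} Normalize $(\kappa_j,c_j,e_j(0))$ to length one and pass to a convergent subsequence. Then $F_j\to e+Rc-\kappa\sigma W\times L$ uniformly, and \eqref{lim} holds on a dense open set of times. By Lemma 4.2(c), $\kappa=0$. So $y\cdot(e+Rc)\equiv0$, and Lemma 4.2(a) gives $e+Rc\equiv0$. By \eqref{exc}, $c=0$ and $e=0$, which contradicts the normalization.

\emph{Case $\sigma=\infty$.} Now $\kappa_j=\sigma_j$ and $|e_j|\le2|g|$ for large $j$. Divide \eqref{lins} by $\sigma_j^2+|c_j|$. The coefficient on the left tends to zero. Along a subsequence, the right side converges uniformly to $Rc-\lambda W\times L$, where $\lambda\ge0$ and $\lambda+|c|=1$. By Lemma 5.1, $y\cdot Rc+\lambda|L|^2=0$ wherever $L\neq0$. This contradicts Lemma 4.2(d).
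\done

Since typical motions are dense, Theorems 3.2, 4.2 and 5.1 answer the question of the introduction. The motions that are neither ambiguous nor singular contain a uniformly open, dense set exactly when $N\ge2$ for VINS, and for every $N\ge1$ for LINS.

\end{document}
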